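# A Product, Not a Sum: The Gap-Free Batch Complexity of Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many batches are needed to find the best arm of a linear bandit, at fixed confidence and with near-optimal sample complexity. For $n$ arms in $\mathbb R^d$ and unknown instance complexity $\psi^*$, we give an algorithm that uses $\tilde O(\psi^*)$ samples and $O(\log n+\log d\cdot\log(2+\psi^*/d))$ batches, however small the gaps are. On some inputs this is exponentially smaller than the instance-sensitive bound of Jin, Zhang and Zhou (2025). We prove lower bounds that match up to constant factors for every sample overhead between polylogarithmic and nearly $d$. Thus two logarithms that add in multi-armed bandits must multiply in linear bandits. We also determine the batch complexity of fixed grids, where the factor $\log d$ becomes $\log n$.

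## 1 Introduction

When feedback is slow, the duration of an experiment depends mainly on how often the learner waits for results. A batched learner should therefore economize on both samples and waits. We study this tradeoff for the following problem.

**Best Arm Identification in Linear Bandits.** We are given a set $X$ of $n$ arms that spans $\mathbb R^d$, where $d\ge2$ and $\|x\|_2\le1$ for all $x\in X$. Pulling $x$ returns an independent sample of $\mathcal N(\mu_x,1)$, where $\mu_x=x^\top\theta$ and $\theta$ is unknown. An *instance* is a vector $\theta$ with all $\mu_x\in[-1,1]$ and a unique best arm $x_*$. The learner must output $x_*$ with probability at least $1-\delta$. Write $\Delta_x=\mu_{x_*}-\mu_x$, and let $\Delta_2$ be the smallest positive gap. Multi-armed bandits (MAB) are the case where $X$ is the standard basis.

**Batched Learning.** All pulls of a batch are chosen before any of its rewards is seen, and a batch cannot be interrupted. Time is measured in pulls. With a *fixed grid*, the batch sizes form a predetermined sequence. With an *adaptive grid*, they may depend on past rewards. In both models the arms within a batch may depend on past rewards.

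**Sample and Batch Complexity.** A *design* is a probability vector $\lambda$ on $X$ for which $A(\lambda)=\sum_x\lambda_xxx^\top$ is nonsingular. Put $\|z\|_\lambda^2=z^\top A(\lambda)^{-1}z$. Up to logarithmic factors, the sample complexity of an instance is

$$\psi^*=\inf_\lambda\max_{x\ne x_*}\frac{\|x-x_*\|_\lambda^2}{\Delta_x^2}$$

(Soare et al., 2014; Fiez et al., 2019). The RAGE algorithm of Fiez et al. attains it in $O(\log(1/\Delta_2))$ batches. Jin, Zhang and Zhou (2025) introduced IS-RAGE, whose number of batches is at most an instance-sensitive quantity

$$R_I=O\big(\alpha+\log(2+\psi^*/d)+\log\log(1/\Delta_2)\big).\tag{1}$$

Here $\alpha$ counts the rounds of their recursion in which the set of eliminated arms changes.

In MAB we have $\psi^*\ge\Delta_2^{-2}$, so $O(\log n+\log(2+\psi^*/n))$ batches always suffice. In linear bandits, two nearby arms can have a tiny gap and still be easy to compare. Then $\alpha$ is not controlled by $\psi^*$, and it can dominate (1). This leads to our question:

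> *Is the term $\alpha$ an artifact of the algorithm, or does a linear bandit really need more batches than an MAB with the same number of arms and the same sample complexity?*

### 1.1 Our contributions

We show that the dependence on the gaps can be removed completely, but that a product of two logarithms must remain.

First, we give an algorithm, *Shortlist-and-Certify (SAC)*, that uses $\tilde O(\psi^*)$ samples and $O(\log n+\log d\cdot\log(2+\psi^*/d))$ batches on every arm set (Theorem 1). It does not know $\psi^*$, and no hidden factor depends on $\Delta_2$.

Second, we prove that SAC is optimal in the worst case (Theorem 2). Suppose a learner may spend $K\psi^*$ samples on each instance with $\psi^*\le\Psi$. For overheads $K$ between polylogarithmic and nearly $d$, the optimal numbers of batches are as follows.

| | Adaptive grid | Fixed grid |
|---|---|---|
| Linear bandits | $\Theta\big(\log_Kn+\log_Kd\cdot\log_K\frac\Psi d\big)$ | $\Theta\big(\log_Kn+\log_Kn\cdot\log_K\frac\Psi d\big)$ |
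| MAB, $\Psi\ge K^5n$ | $O\big(\log_Kn+\log_K\frac\Psi n\big)$ | $\Theta\big(\log_Kn\cdot\log_K\frac\Psi n\big)$ |

The lower left entry is the known bound for successive elimination. We prove the other three.

Third, the table shows what an adaptive grid is worth. In MAB it can reduce the number of batches quadratically. In linear bandits it replaces one factor $\log n$ by $\log d$, so its worst-case benefit is only a constant factor when $2d\le n\le\mathrm{poly}(d)$.

**Examples.**

**Ex. 1.** Take unit vectors in the plane at angles $\pi/4$ and $\pi/4+2^{-i}$ for $1\le i<n$, and let $\theta=e_1$. Both the gap of arm $i$ and its distance to $x_*$ are $\Theta(2^{-i})$, so $\psi^*=O(1)$. In the recursion that defines $R_I$, each summand is $O(1)$ and the denominator is $\Omega(1/\bar L_r)$. The budget $\bar L_r$ therefore grows by a factor $O(n)$ per round, and it must reach $\Omega(4^n)$. Hence $R_I=\Omega(n/\log n)$, whereas SAC uses $O(\log n)$ batches.

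**Ex. 2.** Take $n=2d$ and $\psi^*\le d^2$. Every MAB with this number of arms and this complexity can be solved in $O(\log d)$ batches. Yet for any polylogarithmic overhead, some linear arm set requires $\Omega((\log d/\log\log d)^2)$ batches. So no such algorithm can replace $\alpha$ in (1) by $O(\log n)$.

**Notations and Conventions.** We write $\log$ for $\log_2$ and $[m]$ for $\{1,\dots,m\}$. The symbol $\preceq$ denotes the positive semidefinite order. Ties are broken arbitrarily.

## 2 Related work

The closest work is Jin, Zhang and Zhou (2025), which proves upper bounds only. They describe successive elimination (Even-Dar et al., 2002) as a fixed-grid method because its per-arm budgets are fixed. Its batch sizes depend on the number of surviving arms, so it counts as adaptive here.

For unstructured arms, Tao et al. (2019) proved a worst-case lower bound of $\Omega(\log(1/\Delta_2)/\log\log(1/\Delta_2))$ rounds. Tuynman and Degenne (2025) gave instance-dependent lower bounds that are at most logarithmic in the instance complexity. They also gave an algorithm with logarithmically many batches, whose finite-confidence sample bound loses a factor equal to the number of arms. As $\delta\to0$, very little adaptivity is needed (Jedra and Proutière, 2020; Jin et al., 2023). Our lower bounds concern constant confidence.

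For linear bandits with a fixed budget, the algorithms of Katz-Samuels et al. (2020) and Yang and Tan (2022) use $O(\log d)$ rounds. The guarantee of the first assumes that no arm is very close to $x_*$ in a design-based distance. The guarantee of the second is stated through the top $d$ gaps instead of $\psi^*$. Maiti et al. (2026) compare adaptive and non-adaptive designs for minimax $\varepsilon$-best arm identification. None of these works bounds the number of batches needed to match an unknown $\psi^*$ independently of the gaps.

Several of our tools have precedents.

- The fair design in Lemma 1 extends the first-order argument of Kiefer and Wolfowitz (1960), in the spirit of proportional fairness (Kelly, 1997).
- Shrinking a list geometrically follows Karnin et al. (2013), and taking a pivot from a random sample goes back to Floyd and Rivest (1975).
- One lower bound adapts pointer chasing (Nisan and Wigderson, 1993).
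- The other uses a geometric gap profile, as in Tao et al. (2019) and in the third example of Jin, Zhang and Zhou. It also uses the sample-truncation idea of Simchowitz et al. (2017).

## 3 A Gap-Free Batched Algorithm for Linear Bandits

### 3.1 The Algorithm

RAGE minimizes the largest variance of a comparison between surviving arms. The arms far from $x_*$ determine its design, so it works through the gap scales one after another.

**Our approach.** We measure progress by the number of surviving arms. This needs a design that, without knowledge of $\theta$, serves most comparisons nearly as well as the design that is optimal for $\theta$.

**Lemma 1 (Fair design).** *Let $L\subseteq X$, $m=|L|$ and $j\in[m]$. There is a design $\lambda=\mathrm{Fair}(L,j)$ such that the following hold for every design $\lambda'$.*

*(a) $\|z\|_\lambda^2\le3d\,\|z\|_{\lambda'}^2$ for all $z\in\mathbb R^d$.*

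*(b) Fewer than $j$ arms $c\in L$ have $j$ or more partners $y\in L$ with $\|y-c\|_\lambda^2>\frac{18m}{j}\|y-c\|_{\lambda'}^2$.*

We use the rounding theorem of Allen-Zhu et al. (2021, Theorem 2.1 and Eq. (2.2) of the arXiv version, with $\varepsilon=1/6$). It states that for every design $\lambda$ and every integer $T\ge180d$, some multiset of $T$ arms satisfies $\sum_ix_ix_i^\top\succeq\frac T2A(\lambda)$.

Fix an integer $k\ge2$, and put

$$\epsilon=\tfrac1{32},\qquad h=\lceil\log_kd\rceil,\qquad p=\lceil(\log_kn)/h\rceil.$$

The algorithm keeps a guess $\psi$ of $\psi^*$, and $N$ always denotes $2^{20}k\psi$. It has three subroutines.

**Sample$(\lambda)$.** If this is the $r$-th batch, let $\beta_r=\ln(2n^2r^2/\delta)$. Round $\lambda$ to $\lceil180N\beta_r\rceil$ arms, pull them, and compute the least-squares estimate $\hat\theta$ from this batch. For all $c,y\in X$, return the closed interval $\mathcal I(c,y)$ with center $(y-c)^\top\hat\theta$ and length $\|y-c\|_\lambda/\sqrt N$.

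**Shortlist$(L)$.** Let $m=|L|$. If $m<8k$, run Sample$(\mathrm{Fair}(L,1))$ and return $(\{c\},c)$, where $c$ is the empirically best arm of $L$. Otherwise let $j=\lfloor m/(8k)\rfloor$ and proceed as follows.

1. Run Sample$(\mathrm{Fair}(L,j))$, and let $u(c,y)=\max\mathcal I(c,y)$.
2. The *score* of $c\in L$ is the $j$-th largest of the numbers $u(c,y)$, $y\in L$. The $2j$ arms with the smallest scores are the *voters*.
3. Each voter $c$ votes for the $4j$ arms $y\in L$ with the largest $u(c,y)$.
4. Return the $8j$ arms with the most votes, together with any one voter.

**Certify$(S,c)$.** For $y\in S$, initialize $\mathcal I_y$ to the interval $\mathcal I(c,y)$ of the latest batch. Let $w_y$ denote the current length of $\mathcal I_y$. Call $y$ *open* if some $t\in\mathcal I_y$ has $\epsilon|t|<w_y$. Repeat the following $h$ times.

1. Sort the open arms by decreasing $w_y$. Take the longest prefix $Y$, possibly empty, for which some design $\lambda$ satisfies $\|y-c\|_\lambda^2\le Nw_y^2/k$ for all $y\in Y$.
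2. Run Sample$(\lambda)$, and replace $\mathcal I_y$ by the new interval $\mathcal I(c,y)$ for each $y\in Y$.

Then return $\{x\in S:\max\mathcal I_x\ge\min\mathcal I_y\text{ for all }y\in S\}$.

**Algorithm 1: Shortlist-and-Certify (SAC).** Start with $S=X$ and $\psi=d$. While $|S|>1$, run the following *phase* of $3h$ batches. At the end, output the arm in $S$.

1. Set $L\gets S$, and let the *pivot* $c$ be any arm of $S$.
2. Repeat $h$ times:
   - Set $(L,c')\gets$ Shortlist$(L)$.
   - Run Sample$(\mathrm{Fair}(\{c,c'\},1))$, and set $c\gets c'$ if $\min\mathcal I(c,c')>0$.
3. Set $S'\gets$ Certify$(S,c)$. The phase *succeeds* if $|S'|\le\max\{1,|S|/k^h\}$.
4. Set $S\gets S'$. If the phase did not succeed, set $\psi\gets k\psi$.

The *fixed-grid variant* instead multiplies $\psi$ by $k$ after every $p$ phases. Its batch sizes do not depend on the data.

### 3.2 The Analysis

**Theorem 1.** *Let $G=\max\{0,\lceil\log_k(\psi^*/d)\rceil\}$. With probability at least $1-\delta$, the following hold.*

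1. *(Correctness) SAC returns $x_*$.*
2. *(Batch complexity) SAC uses at most $6\lceil\log_kn\rceil+3\lceil\log_kd\rceil\,G$ batches.*
3. *(Sample complexity) SAC uses $O\big(k^2\lceil\log_kn\rceil\,\psi^*\log(n(G+1)/\delta)\big)$ samples.*

*The same holds for the fixed-grid variant, with the batch bound $6\lceil\log_kn\rceil(G+1)$.*

The full proof is in Appendix A.

*Proof Sketch.* Suppose $\psi\ge\psi^*$. Each call to Shortlist shrinks the list by a factor $k$ and keeps every arm that is much better than the pivot. The algorithm cannot trust these deletions, because it does not know whether $\psi\ge\psi^*$. Certify turns them into safe deletions in $h$ batches. So a phase either divides the number of arms by $k^h\ge d$ or proves that the guess is too small. A wrong guess thus costs $O(h)$ batches, and earlier deletions are never undone. ∎

**Remark 1.** The bounds in the abstract correspond to $k=2$.

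**Remark 2.** SAC and IS-RAGE can run side by side, with their $r$-th batches merged. The combination has the smaller of the two batch complexities, the sum of the two sample complexities, and error probability at most $2\delta$.

## 4 Matching Lower Bounds

Let $B_{\rm ad}(X,K,\Psi)$ be the least $B$ for which some adaptive-grid algorithm has the following guarantee. On every instance with $\psi^*\le\Psi$, with probability at least $0.99$, it returns $x_*$ within $K\psi^*$ pulls and $B$ batches. The algorithm may be randomized and may know $X$, $K$ and $\Psi$. Define $B_{\rm fix}$ in the same way for fixed grids.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $\Psi\ge2^{11}d$ and $\ell=\log(n\Psi)$, and suppose that $\ell^C\le K\le d/\ell^C$.*

1. *(Adaptive grids) If $n\ge2d$, then, maximizing over sets $X$ of at most $n$ arms spanning $\mathbb R^d$,*
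$$\max_XB_{\rm ad}(X,K,\Psi)=\Theta\big(\log_Kn+\log_Kd\cdot\log_K(\Psi/d)\big).$$
2. *(Fixed grids) Under the same conditions,*
$$\max_XB_{\rm fix}(X,K,\Psi)=\Theta\big(\log_Kn+\log_Kn\cdot\log_K(\Psi/d)\big).$$
3. *(Fixed grids in MAB) If $X$ is the standard basis, so that $n=d$, and $\Psi\ge K^5n$, then*
$$B_{\rm fix}(X,K,\Psi)=\Theta\big(\log_Kn\cdot\log_K(\Psi/n)\big).$$

The full proof is in Appendix B.

*Proof Sketch.* For the product term we build one *haystack* of arms for each possible order of magnitude of $\psi^*$. Haystack $j$ may hide the best arm, and searching it within the $j$-th budget takes $\Omega(\log_Kd)$ batches.

We scale the arms of haystack $j$ by $\eta^j$ for a tiny $\eta$. If the best arm lies in haystack $j$, the later haystacks then add almost nothing to $\psi^*$. The learner must therefore finish searching haystack $j$ before it can afford the next budget. When no haystack hides the best arm, it pays for every search in turn. This scaling is impossible in MAB.

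The terms involving $n$ come from a pointer-chasing problem, in which the arms are paths through a layered graph. ∎

**Remark 3.** The hard instances have $\log(1/\Delta_2)=O(\ell^2)$. The lower bounds therefore also cover algorithms whose overhead is polylogarithmic in $1/\Delta_2$, such as RAGE and IS-RAGE.

**Remark 4.** The upper limit on $K$ is needed, up to polylogarithmic factors. If $\Psi=O(d)$, a single batch from the design in Lemma 1(a) has overhead $O(d\log n)$.

## 5 Conclusion and Future Work

The worst-case batch complexity of a linear bandit is governed by $n$, $d$ and $\psi^*$, with no dependence on the gaps. Each factor $K$ of uncertainty about $\psi^*$ costs $\Theta(\log_Kd)$ batches with an adaptive grid and $\Theta(\log_Kn)$ batches with a fixed grid.

Three questions remain. Our lower bounds for linear bandits are worst-case over arm sets, and we do not characterize the optimum for each given $X$. We do not treat overheads below $\ell^C$. Finally, we make no claim about running time, since the fair design is defined by a nonconvex program.

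## A Proof of Theorem 1

### A.1 Proof of Lemma 1

For each subspace $W\subseteq\mathbb R^d$, fix a basis matrix $B_W$. For $A\succ0$ define

$$\phi_W(A)=\ln\det(B_W^\top A^{-1}B_W),\qquad\phi_{\{0\}}=0.$$

Let $\Pi_W$ be the orthogonal projection onto $A^{-1/2}W$. The derivative of $\phi_W$ at $A$ in a symmetric direction $E$ is

$$-\operatorname{tr}\big(\Pi_WA^{-1/2}EA^{-1/2}\big).\tag{2}$$

It follows that $\phi_{W'}-\phi_W$ is nonincreasing in the order $\preceq$ whenever $W\subseteq W'$.

Let $P$ consist of $s=\lceil m/j\rceil$ independent uniform draws from $L$. Put $W=\operatorname{span}P$ and $W_y=\operatorname{span}(P\cup\{y\})$, and define

$$\Phi=\frac1d\phi_{\mathbb R^d}+\mathbb E_P\Big[\frac1s\phi_W+\frac1m\sum_{y\in L}(\phi_{W_y}-\phi_W)\Big].$$

Every design has $A(\lambda)\preceq I$, so the expectation is bounded below by its value at $I$. The first term tends to infinity as $A(\lambda)$ becomes singular. Hence some design minimizes $\Phi(A(\lambda))$, and we take it as $\lambda=\mathrm{Fair}(L,j)$.

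Write $A=A(\lambda)$. For any design $\lambda'$, put

$$M=A^{-1/2}A(\lambda')A^{-1/2},\qquad Q_P=\frac1s\Pi_W+\frac1m\sum_{y\in L}(\Pi_{W_y}-\Pi_W).$$

Each summand of $Q_P$ is positive semidefinite, and $\operatorname{tr}Q_P\le2$. The derivative of $\Phi$ in the direction $A(\lambda')-A$ is nonnegative. By (2),

$$\tfrac1d\operatorname{tr}M+\mathbb E_P\operatorname{tr}(Q_PM)\le1+\mathbb E_P\operatorname{tr}Q_P\le3.\tag{3}$$

Let $U$ be a subspace, $z\in U$ and $v=A^{-1/2}z$. Cauchy–Schwarz gives $\|v\|_2^4\le(v^\top Mv)(v^\top M^{-1}v)$. Also $v^\top Mv\le\|v\|_2^2\operatorname{tr}(\Pi_UM)$. Since $\|v\|_2^2=\|z\|_\lambda^2$ and $v^\top M^{-1}v=\|z\|_{\lambda'}^2$, we obtain

$$\|z\|_\lambda^2\le\operatorname{tr}(\Pi_UM)\,\|z\|_{\lambda'}^2.\tag{4}$$

Part (a) follows from (3) and (4) with $U=\mathbb R^d$.

For (b), take any set $L_0\subseteq L$ of $j$ arms. The sample $P$ misses $L_0$ with probability $(1-j/m)^s\le1/e$. By (3) and Markov's inequality, $\operatorname{tr}(Q_PM)>6$ with probability at most $1/2$. So some $P$ contains an arm $c\in L_0$ and has $\operatorname{tr}(Q_PM)\le6$.

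For this $P$ we have $\operatorname{tr}(\Pi_WM)\le6s\le12m/j$. Moreover, fewer than $j$ arms $y$ have $\operatorname{tr}((\Pi_{W_y}-\Pi_W)M)>6m/j$. Every other $y$ satisfies $\operatorname{tr}(\Pi_{W_y}M)\le18m/j$ and $y-c\in W_y$. By (4), $c$ has fewer than $j$ partners of the kind described in (b). Every set of $j$ arms contains such a $c$, which proves (b). ∎

### A.2 Proof of Correctness

Let $\mathcal E$ be the event that every interval $\mathcal I(c,y)$ of every batch contains $\mu_y-\mu_c$. Given the past, the error $(y-c)^\top(\hat\theta-\theta)$ in batch $r$ is a centered Gaussian of variance at most $\|y-c\|_\lambda^2/(90N\beta_r)$. Its absolute value exceeds half the interval length with probability at most $2e^{-\beta_r}$. A union bound over unordered pairs and batches gives

$$\Pr(\mathcal E^c)\le\sum_r\frac{\delta}{2r^2}\le\delta.$$

We assume $\mathcal E$ for the rest of Appendix A. Arms leave $S$ only in Certify, which deletes $x$ only if $\mu_x-\mu_c<\mu_y-\mu_c$ for some $y$. Thus $x_*$ stays in $S$, whatever the value of $\psi$. Termination is proved next. ∎

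### A.3 Proof of Batch Complexity

Choose a design $\lambda^*$ with $\|x-x_*\|_{\lambda^*}^2\le2\psi^*\Delta_x^2$ for all $x$. By the triangle inequality,

$$\|y-c\|_{\lambda^*}^2\le2\psi^*(\Delta_c+\Delta_y)^2\quad\text{for all }c,y\in X.\tag{5}$$

Call an interval for $\mu_y-\mu_c$ *sharp* if its length is at most $\epsilon(\Delta_c+\Delta_y)$. When $\psi\ge\psi^*$, (5) and $576/2^{20}\le\epsilon^2$ show that

$$\|y-c\|_\lambda^2\le288k\,\|y-c\|_{\lambda^*}^2\ \Longrightarrow\ \text{Sample}(\lambda)\text{ returns a sharp }\mathcal I(c,y).\tag{6}$$

**Lemma 2.** *The output $(L',c')$ of Shortlist$(L)$ satisfies $|L'|\le\max\{1,|L|/k\}$. If $\psi\ge\psi^*$ and $x_*\in L$, then $L'\supseteq\{x\in L:\Delta_x\le\Delta_{c'}/6\}$.*

*Proof.* The size bound is immediate. If $m<8k$, Lemma 1(b) with $j=1$ and (6) make all intervals within $L$ sharp. Then $\mathcal I(y,x_*)\subset(0,\infty)$ for each $y\in L\setminus\{x_*\}$. So $c'=x_*$ and the claim holds.

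Now let $m\ge8k$, so that $m/j\le16k$. Call $c\in L$ *typical* if fewer than $j$ of the intervals $\mathcal I(c,y)$, $y\in L$, fail to be sharp. By Lemma 1(b) and (6), fewer than $j$ arms are atypical. Let $g>0$ be the $3j$-th smallest gap in $L$. We have

$$u(c,y)\ge\Delta_c-\Delta_y\ \text{ always},\qquad u(c,y)\le(1+\epsilon)\Delta_c-(1-\epsilon)\Delta_y\ \text{ if }\mathcal I(c,y)\text{ is sharp}.$$

Hence every $c$ has score at least $\Delta_c-g$, and a typical $c$ has score at most $(1+\epsilon)\Delta_c$. At least $2j$ typical arms have gap at most $g$. Every voter therefore has score at most $(1+\epsilon)g$, and so has gap at most $3g$.

Let $x\in L$ have $\Delta_x\le g/2$, and let $c$ be a typical voter. If $\Delta_y\ge g$ and $\mathcal I(c,y)$ is sharp, then

$$u(c,y)\le\Delta_c-(1-4\epsilon)g<\Delta_c-g/2\le u(c,x).$$

Fewer than $3j+j$ arms $y$ violate one of these two conditions, so $c$ votes for $x$. More than $j$ voters are typical, so $x$ receives more than $j$ votes. There are $8j^2$ votes in total, so fewer than $8j$ arms receive more than $j$. Thus $x\in L'$. Since $\Delta_{c'}/6\le g/2$, the lemma follows. ∎

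**Lemma 3.** *If $\psi\ge\psi^*$, then every arm $x$ returned by Certify$(S,c)$ has $\Delta_x\le\Delta_c/12$.*

*Proof.* The initial intervals come from a fair design. By Lemma 1(a) and (5), they satisfy $w_y\le\sqrt d\,\epsilon(\Delta_c+\Delta_y)$.

In any iteration, let $Y^*$ be the set of open arms with $w_y>\epsilon\Delta_c$. It is a prefix of the sorted list. An arm that is not open has $w_y\le\epsilon|\mu_y-\mu_c|$, so its interval is sharp. Hence $Y^*$ contains every arm whose interval is not sharp.

For $y\in Y^*$, openness gives $|\mu_y-\mu_c|\le w_y/\epsilon+w_y$. Therefore

$$\Delta_c+\Delta_y\le2\Delta_c+|\mu_y-\mu_c|\le4w_y/\epsilon.$$

By (5), $\|y-c\|_{\lambda^*}^2\le2^{15}\psi^*w_y^2\le Nw_y^2/k$. So $\lambda^*$ is feasible for $Y^*$, and the chosen prefix contains $Y^*$.

Thus each iteration shortens every non-sharp interval by a factor of at least $\sqrt k$, and no interval gets longer. Since $k^{h/2}\ge\sqrt d$, all final intervals are sharp. If $\Delta_x>\Delta_c/12$, then

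$$\min\mathcal I_{x_*}-\max\mathcal I_x\ge(1-\epsilon)\Delta_x-2\epsilon\Delta_c>0,$$

and $x$ is deleted. ∎

**Lemma 4.** *Every phase with $\psi\ge\psi^*$ succeeds.*

*Proof.* We show that Step 2 preserves the invariant

$$L\supseteq\{x\in S:\Delta_x\le\Delta_c/12\}.$$

It holds initially, and it implies $x_*\in L$.

On $\mathcal E$, replacing the pivot never increases $\Delta_c$. The interval that compares $c$ with $c'$ is sharp by Lemma 1(b) and (6), so the pivot is replaced whenever $\Delta_c>2\Delta_{c'}$. The new pivot therefore has gap at most $\min\{\Delta_c,2\Delta_{c'}\}$. Together with Lemma 2, this preserves the invariant.

After $h$ repetitions, $|L|\le\max\{1,|S|/k^h\}$. Lemma 3 and the invariant give $S'\subseteq L$. ∎

After $p$ successful phases, one arm remains. By Lemma 4, at most $G$ phases of SAC fail. So SAC uses at most $3h(p+G)$ batches. The fixed-grid variant has $\psi\ge\psi^*$ after $pG$ phases, so it uses at most $3hp(G+1)$ batches. Since $d\le n$, we have $hp\le\log_kn+h\le2\lceil\log_kn\rceil$, and both bounds follow. ∎

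### A.4 Proof of Sample Complexity

For a design $\lambda$, let $\bar x=\sum_x\lambda_xx$. Since $\bar x\bar x^\top\preceq A(\lambda)$,

$$\sum_x\lambda_x\|x-x_*\|_\lambda^2\ge\sum_x\lambda_x\|x\|_\lambda^2-\|\bar x\|_\lambda^2\ge d-1.$$

All gaps are at most $2$, so $\psi^*\ge(d-1)/4\ge d/8$. The largest guess used is therefore at most $dk^G\le8k\psi^*$.

In either variant, each guess is used for at most $3h(p+1)=O(\lceil\log_kn\rceil)$ batches. Each such batch has $O(k\psi\beta_r)$ pulls, and the batch bound gives $\beta_r=O(\log(n(G+1)/\delta))$. Summing over the geometrically increasing guesses completes the proof. ∎

## B Proof of Theorem 2

For the upper bounds, apply Theorem 1 with $k=\lceil K^{1/4}\rceil$ and $\delta=0.01$. The number of samples is $O(\sqrt K\ell^2\psi^*)$, which is at most $K\psi^*$ when $C$ is large. The batch bounds have the claimed orders because $K\le d\le n$.

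It remains to prove the lower bounds. Throughout, $C$ is sufficiently large and $\eta=1/(8\sqrt\Psi)$. For each arm set we construct, we consider an algorithm that meets the guarantee of Section 4 with $B$ batches.

### B.1 Building the Arm Sets

Index the coordinates by $\{0\}\cup V$, where $|V|=d-1$. Define the *probes* $u_0=-e_0/2$ and $u_v=(e_v-e_0)/2$ for $v\in V$. They form a basis of $\mathbb R^d$. Given a set $Z\subset\mathbb R^V$ of *candidates* with $\|z\|_1\le1/4$, let $X(Z)$ consist of the candidates and the probes.

**Lemma 5.** *Let $\theta_0=1$ and $|\theta_v|\le1/2$ for $v\in V$, and let $z_*$ be the unique best candidate. Then $\theta$ is an instance on $X(Z)$ with best arm $z_*$. If numbers $N_v\ge1$ satisfy*

$$\sum_{v\in V}\frac{(z_v-z_{*,v})^2}{N_v}\le\Delta_z^2\quad\text{for all }z\in Z,\tag{7}$$

*then $\psi^*\le512\sum_vN_v$.*

*Proof.* Candidates have means in $[-1/8,1/8]$, and probes have means in $[-3/4,-1/4]$. So $z_*$ is best, and every probe has gap at least $1/8$.

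Let $N_0=\sum_{v\in V}N_v$ and $\Gamma=N_0u_0u_0^\top+\sum_{v\in V}N_vu_vu_v^\top$. Any $y\in\mathbb R^V$ equals $\sum_v2y_vu_v-2(\sum_vy_v)u_0$. By Cauchy–Schwarz,

$$y^\top\Gamma^{-1}y=4\sum_v\frac{y_v^2}{N_v}+\frac{4(\sum_vy_v)^2}{N_0}\le8\sum_v\frac{y_v^2}{N_v}.$$

For $y=z-z_*$ this is at most $8\Delta_z^2$. Each probe $u$ has $\Gamma^{-1}$-norm at most $1$, and so does $z_*$. Hence $(u-z_*)^\top\Gamma^{-1}(u-z_*)\le4\le256\Delta_u^2$. Finally, $\Gamma/(2N_0)$ is the matrix of a design, which gives the claim. ∎

Coordinates of $V$ that a construction does not use are set to zero.

### B.2 The Product Term

Set

$$q=\lceil K^2\rceil,\quad\kappa=\lfloor\log_q\sqrt d\rfloor,\quad m=q^\kappa,\quad J=\lfloor\log_q(\Psi/d)\rfloor-1,\quad s_j=dq^j.$$

Assume $J\ge1$. We prove that

$$B\ge0.9\,J(\kappa+1)=\Omega\big(\log_Kd\cdot\log_K(\Psi/d)\big).\tag{8}$$

**The instances.** Since $Jm\le\ell\sqrt d\le d-1$, we can label coordinates of $V$ by pairs $(j,i)\in[J]\times[m]$. Those with first index $j$ form haystack $j$. Let

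$$Z=\{0\}\cup\{\eta^je_{(j,i)}:j\in[J],\ i\in[m]\}.$$

Then $|X(Z)|\le2d\le n$.

Draw a random instance $\theta$, with $\theta_0=1$, in three steps.

1. Give each $(j,i)$ an independent *level* $t\in\{0,\dots,\kappa\}$ with probability $\pi_t$ proportional to $q^{-t}$. Note that $q^{-t}/2\le\pi_t\le q^{-t}$.
2. In each haystack, choose an independent uniform index $i_j$ and reset its level to $\kappa$. We call $(j,i_j)$ the *planted* coordinate.
3. If $(j,i)$ has level $t$, set $\theta_{(j,i)}=-\tau_{j,t}$, where $\tau_{j,t}=\sqrt{m/(s_jq^t)}\le1/2$.

Let $\theta^{(j)}$ be $\theta$ with the sign of coordinate $(j,i_j)$ flipped. Under $\theta$ the best arm is $0$. Under $\theta^{(j)}$ it is $\eta^je_{(j,i_j)}$, whose mean is $\nu=\eta^j/\sqrt{s_j}$.

**Their complexities.** Let $F_j$ be the sum of $\theta_v^{-2}$ over haystacks $1,\dots,j$. For $\theta^{(j)}$, take $N_v=2\theta_v^{-2}$ in those haystacks and $N_v=1$ elsewhere. We check (7) for each candidate $z\ne z_*$.

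- For $z=0$, the left side is $\nu^2/2$ and $\Delta_z=\nu$.
- For $z=\eta^{j'}e_v$ with $j'\le j$, the left side is $(\eta^{2j'}\theta_v^2+\nu^2)/2$ and $\Delta_z=\eta^{j'}|\theta_v|+\nu$.
- For $z=\eta^{j'}e_v$ with $j'>j$, the left side is $\eta^{2j'}+\nu^2/2\le\nu^2\le\Delta_z^2$, because $\eta^2\le1/(2s_j)$.

Thus $\psi^*(\theta^{(j)})\le512(d+2F_j)$. The weights for $j=J$ also give $\psi^*(\theta)\le512(d+2F_J)$.

Haystack $j'$ contributes at most $(\kappa+2)s_{j'}$ to $\mathbb EF_j$, so $\mathbb EF_j\le2\ell s_j$. By Markov's inequality, for each $j\in[J]$, with probability at least $0.99$,

$$512(d+2F_j)\le2^{18}\ell s_j\le s_{j+1}\le\Psi.$$

Put $T_j=2^{18}K\ell s_j$ for $0\le j\le J$. Averaging over the random instance, we get two facts.

- **(A)** On $\theta^{(j)}$, with probability at least $0.98$, the algorithm returns a nonzero arm by time $T_j$.
- **(B)** On $\theta$, with probability at least $0.98$, it returns $0$ within $B$ batches.

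**Tapes and crossings.** Each arm $x$ has at most one nonzero coordinate $v\in V$. We generate its reward as $x_0+x_v\xi+\sqrt{1-x_v^2}\,\zeta$. Here $\zeta$ is a fresh standard Gaussian, and $\xi$ is the next entry of an i.i.d. $\mathcal N(\theta_v,1)$ tape for $v$. We say that the pull *reads* $v$. An arm with no such coordinate reads nothing.

Fix $j$, and let $\gamma=0.01$ and $r_t=\gamma^2s_jq^t/m$. For $0\le t\le\kappa$, the *$t$-crossing* of a coordinate $v$ is the first batch after which $v$ has been read more than $r_t$ times. A batch is chosen before its rewards are seen. So the existence and the contents of the $t$-crossing depend on the tape of $v$ only through its first $\lfloor r_t\rfloor$ entries.

Changing the mean of these entries by at most $2\tau_{j,t}$ has Kullback–Leibler divergence at most $2r_t\tau_{j,t}^2=2\gamma^2$. Pinsker's inequality gives a third fact.

- **(C)** If an event depends on the tape of $v$ only through its first $\lfloor r_t\rfloor$ entries, such a change alters its probability by at most $\gamma$.

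Below, $\Pr$ refers to the run on the random instance $\theta$.

**The planted coordinate must be read often.** Let $\mathcal R$ be the event that the $\kappa$-crossing of $(j,i_j)$ exists and ends by time $T_j$. Let $\mathcal O$ be the event that the algorithm returns a nonzero arm by time $T_j$.

The event $\mathcal R\cup\mathcal O$ depends on the planted tape only through its first $\lfloor r_\kappa\rfloor$ entries. Indeed, if there is no crossing, no further entry is read. If the crossing ends by $T_j$, then $\mathcal R$ holds. If it ends later, then both events fail.

By (A) and (C), $\Pr(\mathcal R\cup\mathcal O)\ge0.97$. By (B), $\Pr(\mathcal O)\le0.02$. Hence $\Pr(\mathcal R)\ge0.95$.

**Crossings are rarely early or large.** Let $\mathcal A_{t,i}$ be the event that the $t$-crossing of $(j,i)$ exists and satisfies one of the following:

- it ends by time $T_{j-1}$;
- it ends by time $T_j$ and leaves $(j,i)$ with more than $r_{t+1}$ reads.

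In any run, the number of indices $i$ for which $\mathcal A_{t,i}$ holds is at most

$$T_{j-1}/r_t+T_j/r_{t+1}=2T_j/r_{t+1}.$$

Let $\mathbb Q$ be the law of the experiment when the planting step is omitted in haystack $j$. The laws $\Pr(\cdot\mid i_j=i)$ and $\mathbb Q(\cdot\mid(j,i)\text{ has level }t)$ differ only in the mean of one tape, and by at most $\tau_{j,t}$. By (C),

$$\Pr(\mathcal A_{t,i}\mid i_j=i)\le\gamma+\mathbb Q(\mathcal A_{t,i})/\pi_t.$$

Averaging over $i$ gives

$$\Pr(\mathcal A_{t,i_j})\le\gamma+\frac{2q^t}{m}\cdot\frac{2T_j}{r_{t+1}}=\gamma+\frac{2^{20}K\ell}{\gamma^2q}\le0.02.$$

**Counting batches.** Let $\mathcal G_{j,t}$ be the event that both of the following hold:

- the run has at most $B$ batches;
- some batch ends in $(T_{j-1},T_j]$ and leaves $(j,i_j)$ with a number of reads in $(r_t,r_{t+1}]$.

On $\mathcal R\setminus\mathcal A_{t,i_j}$, the $t$-crossing is such a batch. Together with (B), this gives

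$$\Pr(\mathcal G_{j,t})\ge0.95-0.02-0.02>0.9.\tag{9}$$

No batch can serve two pairs $(j,t)$, since its end time determines $j$ and the number of reads then determines $t$. Thus $\sum_{j,t}\mathbf 1_{\mathcal G_{j,t}}\le B$ always. Taking expectations proves (8). ∎

### B.3 The Terms Involving the Number of Arms

Let $D=\lfloor\log n\rfloor-1$ and $a=\lceil\log(2^{14}KD)\rceil$. Then $D2^a\le2^{15}KD^2\le d-1$ and $D/a=\Omega(\log_Kn)$.

Label coordinates of $V$ by $[D]\times\{\pm1\}^a$, and call the first index the *layer*. For $b\in\{\pm1\}^D$, with the convention $b_t=1$ for $t\le0$, define

$$v_t(b)=(t,b_{t-a},\dots,b_{t-1}),\qquad z_b=\sum_{t=1}^D\eta^tb_te_{v_t(b)}.$$

Let $Z=\{z_b:b\in\{\pm1\}^D\}$, so that $|X(Z)|\le n/2+d\le n$. For a *scale* $s$ with $d\le s\le\Psi/2^{11}$, put $\sigma=\sqrt{D/s}\le1/2$ and

$$\theta^{b,t}=e_0+\sigma\sum_{t'=1}^{t}b_{t'}e_{v_{t'}(b)},\qquad\theta^b=\theta^{b,D}.$$

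Under $\theta^b$, layer $t$ contributes at most $\sigma\eta^t$ to the mean of any candidate, and exactly this much to the mean of $z_b$. If $b'$ first differs from $b$ at position $t$, that layer contributes $-\sigma\eta^t$ to the mean of $z_{b'}$. Hence $z_b$ is best, and $z_{b'}$ has gap at least $2\sigma\eta^t$.

Take $N_v=2/\sigma^2$ on the $D$ coordinates $v_t(b)$, and $N_v=1$ elsewhere. For $z_{b'}$, the left side of (7) is at most

$$2\sigma^2\eta^{2t}+\sum_{t'>t}4\eta^{2t'}\le4\sigma^2\eta^{2t},$$

since $\eta\le\sigma/8$. Lemma 5 gives $\psi^*(\theta^b)\le512(2s+d)\le2^{11}s\le\Psi$.

Call a batch *late* if it ends after time $s/(8D)$, and *early* otherwise.

**Lemma 6.** *Suppose that for every $b$, with probability at least $0.99$, an algorithm run on $\theta^b$ returns $z_b$ within $2^{11}Ks$ pulls and $B'$ late batches. Then $B'\ge D/a$.*

*Proof.* Suppose $B'a<D$. Stop the algorithm whenever its next batch would violate one of the two limits. This preserves the assumed guarantee.

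Draw $b$ uniformly. Consider a hybrid experiment in which early batches are answered according to $\theta^{b,0}$, and the $r$-th late batch according to $\theta^{b,ra}$. The hybrid never uses $b_D$, so it outputs $z_b$ with probability at most $1/2$.

In the hybrid, condition on the history up to the choice of the $r$-th late batch. The bits $b_t$ with $t>(r-1)a$ are still independent and uniform. So for $t>ra$, the coordinate $v_t(b)$ is uniform in layer $t$. For each arm $x$ in this batch,

$$\mathbb E\big(x^\top(\theta^b-\theta^{b,ra})\big)^2=\sigma^2\,\mathbb E\Big(\sum_{t>ra}b_tx_{v_t(b)}\Big)^2=\sigma^2\sum_{t>ra}\mathbb E\,x_{v_t(b)}^2\le\sigma^22^{-a}.$$

The cross terms vanish because $v_t(b)$ depends only on bits before $t$. The last step uses $\|x\|_2\le1$. For an arm in an early batch, the same calculation gives the bound $\sigma^2$.

Now compare the joint laws of $b$ and the transcript in the two experiments. By the chain rule,

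$$\mathrm{KL}(\text{hybrid}\,\|\,\text{real})\le\frac{\sigma^2}2\Big(\frac s{8D}+\frac{2^{11}Ks}{2^a}\Big)\le\frac18.$$

By Pinsker's inequality, the real success probability is at most $1/2+1/4$. This is a contradiction. ∎

### B.4 Completing the Proof

**Part 1.** Lemma 6 with $s=d$ gives $B=\Omega(\log_Kn)$ on the arm set of Appendix B.3. If $J\ge1$, then (8) gives the product term on the arm set of Appendix B.2. If $J<1$, then $\log_K(\Psi/d)=O(1)$, so the product term is $O(\log_Kn)$. Taking the harder arm set proves the bound.

**Part 2.** The arm set of Appendix B.3 does not depend on $s$. Use all scales $s=d(2^{14}KD)^i$, with integer $i\ge0$, that are at most $\Psi/2^{11}$. There are $\Omega(1+\log_K(\Psi/d))$ of them, and their windows $(s/(8D),\,2^{11}Ks]$ are disjoint.

Let $B_s$ count those of the first $B$ batches of the fixed grid that end in the window of $s$. A successful run at scale $s$ has at most $B_s$ late batches. Lemma 6 therefore gives $B_s\ge D/a$. Summing over the scales proves the bound.

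**Part 3.** Use the parameters of Appendix B.2. The assumption $\Psi\ge K^5n$ gives $J\ge1$. For each $j\in[J]$, form a separate random MAB. It has $m$ arms whose means are the coordinates of haystack $j$, one arm of mean zero, and $n-m-1$ arms of mean $-1$.

In any MAB, $\psi^*\le4\sum_{x\ne x_*}\Delta_x^{-2}$. To see this, put weight $\Delta_x^{-2}$ on each suboptimal arm, put the sum of these weights on $x_*$, and normalize. So $\psi^*\le4(d+F_j)$ both before and after the planted sign is flipped.

Facts (A), (B) and (C) therefore hold, with the mean-zero arm in the role of $0$ and each pull reading its own arm. The proof of (9) used only these facts and the distribution of haystack $j$, so (9) holds too. Summing (9) over $t$ shows that at least $0.9(\kappa+1)$ of the first $B$ batches of the grid end in $(T_{j-1},T_j]$.

The grid is the same for every $j$, and these windows are disjoint. Hence

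$$B\ge0.9J(\kappa+1)=\Omega\big(\log_Kn\cdot\log_K(\Psi/n)\big).\qquad∎$$
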